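\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xt}{X_{\mathrm{tgt}}}
\newcommand{\Preach}{P_{\mathrm{reach}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\lp}{\underline{p}}
\newcommand{\up}{\overline{p}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}

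\begin{document}

\title[Horizon-Free Error Bounds for Robust MDP Abstractions]{Horizon-Free Error Bounds for Abstractions of Switched Stochastic Systems with Distributional Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite abstractions of switched systems on $\R^n$ with additive noise whose distribution ranges over a Wasserstein ball of radius $\eps>0$. The correctness theorem of Gracia et al.\ gives a lower bound on the reach-avoid probability, but does not say how far this bound is from optimal. We tighten their abstraction and estimate its error relative to the optimal value against an adversary that may change the distribution at every step. We assume continuous modes, a bounded safe set, and no constraint on the support of the noise. The nominal distribution may be empirical. For every $\eps>0$, the error vanishes with the resolution $\delta$ of the abstraction, uniformly over initial states and over all horizons, including the infinite one. For each horizon, the error at a given state integrates over the radius to at most $\delta$. The largest error over all states integrates over $\eps\ge\eps_0>0$ to $O(\delta^{2/(n+2)})$, with a constant independent of the horizon, the dynamics, the target, and the nominal distribution. Both rates are optimal in the worst case over this class of systems. At a prescribed radius, in contrast, no algorithm approximates the infinite-horizon value of all switched affine systems.
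\end{abstract}

\maketitle

\section{Introduction}

A standard way to control a stochastic system with formal guarantees is to replace it by a finite Markov model, solve that model, and transfer the strategy back. When the noise distribution is known only up to a Wasserstein ball, the finite model is a robust Markov decision process (robust MDP), and the outcome is a certified lower bound on the probability of success. A low bound has two possible causes. The task may be hard, or the abstraction may be loose. Correctness alone cannot tell them apart, and estimates that charge an error to every step say nothing about long horizons. This leads to our question: \emph{how much does the abstraction lose when the horizon is long or infinite?}

We answer it for the systems and reach-avoid specifications of \cite{G}. Our benchmark is the best probability $V^K_\eps$ that a controller can guarantee over horizon $K$ when the noise distribution is chosen from the ball anew at each step. Robust dynamic programming on a consistent abstraction never certifies more than $V^K_\eps$. We measure an abstraction by its resolution $\delta$, which for Lipschitz dynamics and an empirical nominal distribution is of the order of the cell size.

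The error of our abstraction is at most $V^K_\eps-V^K_{\eps+\delta}$. This is not yet a rate, because $V^\infty_\eps$ can jump from almost one to zero as the radius grows, and different states can jump at different radii. The main work is to count such drops. We prove that, for any horizon, at most $O(\eta^{-(n+2)/2})$ disjoint short intervals of radii above $\eps_0$ contain a drop larger than $\eta$ at some state. We also construct systems that attain this count.

For continuous modes, a bounded safe set, and a ball without support constraints, our contributions are:
\begin{itemize}
\item a correct abstraction whose lower bound is at least that of \cite{G} on the same partition and converges to $V^K_\eps$ for every $\eps>0$, uniformly in the state and in $K\le\infty$ (Theorem~\ref{thm:main}(i));
\item horizon-free bounds on the error integrated over the radius: $\delta$ at a given state, and $O(\delta^{2/(n+2)})$ in the supremum norm for radii bounded away from zero (Theorem~\ref{thm:main}(ii)--(iii));
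\item systems and grids on which every consistent abstraction has errors of these orders (Theorem~\ref{thm:sharp} and Section~\ref{sec:jump});
\item a two-sided infinite-horizon certificate that is tight for most radii, and a proof that no algorithm can be tight for all systems and all radii (Section~\ref{sec:cert}).
\end{itemize}

\subsection{Previous Work}
Gracia, Boskos, Lahijanian, Laurenti, and Mazo \cite{G} build an interval MDP for the nominal distribution and enlarge its transition sets by an optimal transport ball. Their correctness theorem \cite[Theorem~6.10]{G} encloses the reach-avoid probability of the synthesized strategy between two computed bounds, for every fixed distribution in the ball and every $K\le\infty$. It contains no comparison with the optimum. Section~\ref{sec:imdp} shows that their lower bound can remain zero on arbitrarily fine grids while the optimum is close to one. Theorem~\ref{thm:main} keeps the enclosure and adds the missing comparison.

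\subsection{Related Work}
The closest convergence theorem is that of Gracia and Lahijanian \cite{GL26}. They prove that abstractions with vanishing ambiguity are asymptotically optimal for a fixed finite horizon, Lipschitz dynamics, and a known transition kernel with bounded density. A finite-horizon counterpart for unknown systems appears in \cite{ISMDP}. These works cover temporal logic specifications, and \cite{GL26} allows non-additive noise. We consider neither. On the other hand, our ambiguity does not vanish, we need no density, and our estimates do not depend on the horizon. Our abstraction combines the set-valued transitions of \cite{GL25} with the transport cost of \cite{G}. Finite approximations of non-robust MDPs under discounted and average costs are studied in \cite{SYL}.

The idea of placing an abstraction between two levels of perturbation comes from robust completeness, developed for stochastic systems by Meng and Liu \cite{ML}. Our concern is how far apart the values at the two levels are. Chen et al.\ \cite{CLLY} give the dynamic programming characterization of finite-horizon Wasserstein reach-avoid games. Wang and Blanchet \cite{WB} show, for discounted problems, that Wasserstein ambiguity makes value functions Lipschitz in the state, and we use their one-step mechanism. Our counting argument uses Wasserstein duality \cite{BM,GK} and is inspired by cap packings in convex geometry \cite{Dudley,BL}. Averaging over a parameter to avoid degenerate instances is in the spirit of smoothed analysis \cite{ST}. We know of no earlier horizon-free rate for the present problem.

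\section{Basic Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm of a function, and $\Leb$ for Lebesgue measure. The vector $e_i$ is the $i$-th unit vector, $x^{(1)}$ is the first coordinate of $x$, and $[1:m]:=\{1,\dots,m\}$. Random vectors are set in bold. The distributions on a finite set $Q$ form $\mathcal D(Q)$. For a fixed $s\ge1$, $\mathcal D_s(\R^n)$ consists of the Borel distributions with finite $s$-th moment. The Wasserstein distance $\mathcal W_s(p,p')$ is the minimum of $(\E\|\bv-\bv'\|^s)^{1/s}$ over all couplings of $\bv\sim p$ and $\bv'\sim p'$.

\section{Problem Formulation}
Let $U$ be a finite set of modes, and let the state evolve in $\R^n$ by
\begin{equation}\label{eq:sys}
\bx_{k+1}=f_{u_k}(\bx_k)+\bv_k,\qquad u_k\in U.
\end{equation}
The following is assumed throughout.

\begin{assumption}\label{ass}
Each $f_u$ is continuous. The safe set $X$ is bounded and Borel, and the target $\Xt\subseteq X$ is Borel. The ambiguity set is
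\[
\mathcal P_\eps:=\{p\in\mathcal D_s(\R^n):\mathcal W_s(p,\widehat p)\le\eps\},
\]
where $\widehat p\in\mathcal D_s(\R^n)$ and $\eps>0$.
\end{assumption}

Fix a number $D>\diam X$. Put $S:=X\setminus\Xt$, and let $\tau$ be the first time at which $\bx_k\notin S$. A \emph{strategy} $\sigma$ is a Borel map from finite paths to $U$. An \emph{adversary} $\xi\in\Xi_\eps$ is a Borel kernel that, given the path up to time $k$ and the mode $u_k$, selects the conditional distribution of $\bv_k$ from $\mathcal P_\eps$. Constant adversaries give the i.i.d.\ noise of \cite{G}. For $K\in\mathbb N_0\cup\{\infty\}$ and $\bx_0=x$, define
\begin{align*}
\Preach(K\mid x,\sigma,\xi)&:=P[\tau<\infty,\ \tau\le K,\ \bx_\tau\in\Xt],\\
V^K_\eps(x)&:=\sup_\sigma\inf_{\xi\in\Xi_\eps}\Preach(K\mid x,\sigma,\xi).
\end{align*}
The value $V^K_\eps$ is nondecreasing in $K$ and nonincreasing in $\eps$.

\begin{problem}[Near-Optimal Synthesis]
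From a finite abstraction of System~\eqref{eq:sys}, obtain a strategy and a lower bound on its reach-avoid probability that holds for all $\xi\in\Xi_\eps$. Estimate the distance of this bound from $V^K_\eps$, independently of $K$.
\end{problem}

\begin{rem}[Scope]
Our lower bounds hold in particular against constant adversaries. The optimum against constant adversaries alone may exceed $V^K_\eps$, and we do not claim to approximate it. We also do not treat the variant in \cite{G} where a bounded support is imposed on all distributions in the ball.
\end{rem}

\subsection{Overview of the Approach}
Section~\ref{sec:prelim} collects properties of the continuous Bellman operator. Section~\ref{sec:abs} builds an abstraction whose transitions can all be realized by the system at a slightly larger radius. Section~\ref{sec:synth} states the error bounds and their sharpness, and Section~\ref{sec:ex} gives two examples. The longer proofs are in the appendices.

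\section{Preliminaries}\label{sec:prelim}

\subsection{Worst-Case Expectations}
Let $\mathcal V$ be the set of Borel functions $W:\R^n\to[0,1]$ that vanish outside $X$. For $W\in\mathcal V$, put
\[
R_\eps[W](y):=\inf_{p\in\mathcal P_\eps}\int W(y+v)\,dp(v).
\]
A \emph{perturbation at $y$} is a pair $(\bzeta,\bz)$ with $\bzeta-y\sim\widehat p$. Its \emph{cost} is $\E\|\bz-\bzeta\|^s$. Thus $R_\eps[W](y)$ is the infimum of $\E W(\bz)$ over perturbations of cost at most $\eps^s$. Mixing the joint laws of two perturbations mixes their costs and their expectations. The \emph{ejection} is the perturbation
\[
\bz=\bzeta^\dagger:=\bzeta+D\,\one_X(\bzeta)\,e_1 .
\]
It always lands outside $X$ and costs at most $D^s$.

Parts (a) and (b) of the next lemma are a bounded version of the regularization argument of \cite{WB}.

\begin{lemma}[One-Step Estimates]\label{lem:step}
Let $W\in\mathcal V$, $\eps>0$, and $\delta\ge0$.
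\begin{enumerate}[(a)]
\item If $\|y-y'\|\le\delta$, then $R_{\eps+\delta}[W](y')\le R_\eps[W](y)$.
\item $0\le R_\eps[W]-R_{\eps+\delta}[W]\le s\delta/\eps$, and $R_\eps[W]$ is $(s/\eps)$-Lipschitz.
\item $R_{\eps+\delta}[W]\le\exp(-s\eps^{s-1}\delta/D^s)\,R_\eps[W]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), replace $\bzeta$ by $\bzeta+y'-y$ and use Minkowski's inequality.

For (b), take a perturbation of cost at most $(\eps+\delta)^s$ with weight $\theta=(1+\delta/\eps)^{-s}$, and mix it with $\bz=\bzeta$. The mixture costs at most $\eps^s$, and the expectation grows by at most $1-\theta\le s\delta/\eps$. Together with (a), this gives the Lipschitz bound.

For (c), mix a perturbation of cost at most $\eps^s$ with the ejection, giving the ejection weight $\theta=\min\{1,s\eps^{s-1}\delta/D^s\}$. The cost is at most $\eps^s+s\eps^{s-1}\delta\le(\eps+\delta)^s$, and the expectation is multiplied by $1-\theta$.
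\end{proof}

\subsection{The Continuous Value}
Define the Bellman operator on $\mathcal V$ by
\[
T_\eps[W]:=\one_{\Xt}+\one_S\max_{u\in U}R_\eps[W]\circ f_u .
\]

\begin{prop}\label{prop:dp}
For finite $k$, $V^k_\eps=T_\eps^k[\one_{\Xt}]$. Moreover, $V^k_\eps\to V^\infty_\eps$ uniformly, and $V^\infty_\eps=T_\eps[V^\infty_\eps]$.
\end{prop}

The finite-horizon identity is proved in \cite{CLLY} for closed sets and compactly supported noise. Appendix~\ref{app:dp} gives a proof under Assumption~\ref{ass}.

\section{Robust MDP Abstraction}\label{sec:abs}

\subsection{States and Actions}
Let $Q$ be a finite partition of $\R^n$ into nonempty Borel cells. One cell is $q_{\rm out}:=\R^n\setminus X$, and every other cell is contained in $S$ or in $\Xt$. These two families are denoted by $Q_S$ and $Q_{\rm tgt}$, and $J(x)$ is the cell containing $x$.

An \emph{abstraction} is a robust MDP $(Q,U,\Gamma)$ with a nonempty compact set $\Gamma_{q,u}\subseteq\mathcal D(Q)$ for each $q\in Q_S$ and $u\in U$. The other states are absorbing. The abstraction is \emph{consistent} at radius $\eps$ if $\Gamma_{q,u}$ contains the law of $J(f_u(x)+\bv)$ whenever $x\in q$ and the law of $\bv$ is in $\mathcal P_\eps$. The abstraction of \cite{G}, whose transition sets we denote by $\Gamma^{\rm G}$, is consistent \cite[Proposition~5.2]{G}.

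\subsection{Transition Probability Distributions}
Choose bounded sets $F_{q,u}\supseteq f_u(q)$. Choose also a distribution $\widetilde p$ with atoms $v_1,\dots,v_M$ of masses $w_1,\dots,w_M$, and a number $\rho\ge\mathcal W_s(\widetilde p,\widehat p)$. If $\widehat p$ is empirical, one can take $\widetilde p=\widehat p$ and $\rho=0$. The \emph{resolution} of these choices is
\[
2\rho+\max_{q\in Q_S,\,u\in U}\diam F_{q,u}.
\]
It can be made arbitrarily small, since the modes are uniformly continuous on $S$ and finitely supported distributions are dense in $\mathcal D_s(\R^n)$.

\begin{dfn}[$\delta$-Abstraction]\label{dfn:abs}
Put $c_{q,u}(j,q'):=\dist(F_{q,u}+v_j,q')^s$. Let $\Gamma^\sharp_{q,u}$ consist of the distributions $\gamma(q')=\sum_j\pi(j,q')$, where $\pi\ge0$ satisfies
\[
\sum_{q'\in Q}\pi(j,q')=w_j\quad(j\in[1:M]),\qquad
\sum_{j,q'}\pi(j,q')\,c_{q,u}(j,q')\le(\eps+\rho)^s .
\]
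A \emph{$\delta$-abstraction} at radius $\eps$ is a consistent abstraction with $\Gamma_{q,u}\subseteq\Gamma^\sharp_{q,u}$ for all $q,u$, where the resolution is at most $\delta$.
\end{dfn}

Mass is transported directly from the atoms of the noise, without an intermediate interval MDP. Each atom therefore keeps its weight.

\begin{prop}[Consistency and Tightness]\label{prop:tight}
The sets $\Gamma^\sharp$ are consistent. If the resolution is at most $\delta$, then
\[
\sum_{q'\in Q}\gamma(q')\phi(q')\ge R_{\eps+\delta}[\phi\circ J](f_u(x))
\]
for all $q\in Q_S$, $u\in U$, $x\in q$, $\gamma\in\Gamma^\sharp_{q,u}$, and $\phi:Q\to[0,1]$ with $\phi(q_{\rm out})=0$.
\end{prop}

\begin{proof}
Let $x\in q$ and $\bv\sim p\in\mathcal P_\eps$. Since $\mathcal W_s(p,\widetilde p)\le\eps+\rho$, we can couple $\bv$ with an index $\mathbf j$ of law $(w_j)$ so that $\E\|\bv-v_{\mathbf j}\|^s\le(\eps+\rho)^s$. We have
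\[
c_{q,u}(\mathbf j,J(f_u(x)+\bv))\le\|\bv-v_{\mathbf j}\|^s .
\]
Hence the joint law of $\mathbf j$ and $J(f_u(x)+\bv)$ is a feasible $\pi$, which proves consistency.

Now let $\pi$ be feasible with marginal $\gamma$, and let $r>0$. For each pair $(j,q')$ choose $z_{j,q'}\in q'$ with
\[
\|z_{j,q'}-f_u(x)-v_j\|\le c_{q,u}(j,q')^{1/s}+\diam F_{q,u}+r .
\]
Let $p$ put mass $\pi(j,q')$ at $z_{j,q'}-f_u(x)$. Minkowski's inequality gives $\mathcal W_s(p,\widetilde p)\le\eps+\rho+\diam F_{q,u}+r$, so $p\in\mathcal P_{\eps+\delta+r}$. Under $p$, the next cell has law $\gamma$. This proves the inequality at radius $\eps+\delta+r$. Let $r\to0$ and use Lemma~\ref{lem:step}(b).
\end{proof}

Consistency is preserved by intersection. Thus both $\Gamma^\sharp$ and $\Gamma^\sharp\cap\Gamma^{\rm G}$ define $\delta$-abstractions, and their transition sets are polytopes.

\section{Robust Strategy Synthesis}\label{sec:synth}

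\subsection{Robust Dynamic Programming}
We use the recursion of \cite{G}. Start from $\lp^0=\one_{Q_{\rm tgt}}$, keep the values outside $Q_S$ fixed, and set
\begin{equation}\label{eq:rdp}
\lp^{k+1}(q)=\max_{u\in U}\min_{\gamma\in\Gamma_{q,u}}\sum_{q'\in Q}\gamma(q')\lp^k(q'),\qquad q\in Q_S .
\end{equation}
The sequence is nondecreasing, and its limit is $\lp^\infty$. For the two abstractions above, the inner problem is a linear program. Shrinking the transition sets can only increase $\lp^K$. Hence the bound from $\Gamma^\sharp\cap\Gamma^{\rm G}$ is at least that of \cite{G}, for every partition and horizon.

Given a Markovian strategy on $Q$, define $\up^K$ by the same recursion, with the mode prescribed by the strategy and the minimum replaced by a maximum. A strategy on $Q$ acts on System~\eqref{eq:sys} through $J$.

\subsection{Correctness and Convergence Rates}
Write
\[
g^K_{\eps,\delta}:=V^K_\eps-V^K_{\eps+\delta}\ge0 .
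\]

\begin{thm}[Correctness with Horizon-Free Error Bounds]\label{thm:main}
Let Assumption~\ref{ass} hold, let $K\in\mathbb N_0\cup\{\infty\}$ and $\delta>0$, and consider a $\delta$-abstraction at radius $\eps$. There is a Markovian strategy $\sigma^*$ on $Q$, stationary if $K=\infty$, such that
\begin{equation}\label{eq:chain}
V^K_\eps(x)-g^K_{\eps,\delta}(x)\le\lp^K(J(x))\le\Preach(K\mid x,\sigma^*,\xi)\le\up^K(J(x))
\end{equation}
for all $x\in\R^n$ and $\xi\in\Xi_\eps$. The error term has the following properties.
\begin{enumerate}[(i)]
\item For every $\eps>0$,
\[
\lim_{\delta\to0}\ \sup_{K\le\infty}\|g^K_{\eps,\delta}\|_\infty=0 .
\]
For finite $K$, also $\|g^K_{\eps,\delta}\|_\infty\le sK\delta/\eps$.
\item For every $K\le\infty$ and every $x$,
\[
\int_0^\infty g^K_{\eps,\delta}(x)\,d\eps\le\delta ,
\]
and $g^K_{\eps,\delta}(x)=O(\delta)$ as $\delta\to0$ for almost every $\eps$.
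\item For every $\eps_0>0$ there is a constant $C$, depending only on $n,s,D,\eps_0$, such that for all $K\le\infty$ and $\delta,\eta>0$,
\begin{align}
\Leb\{\eps\ge\eps_0:\|g^K_{\eps,\delta}\|_\infty>\eta\}&\le C\,\delta\,\eta^{-(n+2)/2},\label{eq:tail}\\
\int_{\eps_0}^\infty\|g^K_{\eps,\delta}\|_\infty\,d\eps&\le C\,\delta^{2/(n+2)} .\label{eq:mean}
\end{align}
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. It shows that the last two inequalities in \eqref{eq:chain} hold for every consistent abstraction. Consequently $\lp^K\circ J\le V^K_\eps$ for all of them, and by (i), $V^K_\eps$ is exactly the supremum of what they can certify. Note that $g^K_{\eps,\delta}$ bounds the suboptimality of the strategy as well as that of the certificate. The exceptional radii may depend on the system and on $K$, and in (ii) also on $x$.

The exponent in (iii) has a geometric origin. As the radius grows, so does the epigraph of the value function in $\R^{n+1}$. A drop of size $\eta$ forces the epigraph to gain a point at depth of order $\eta$ inside a previously empty paraboloid. To each such event we attach a lens of height of order $\eta$ and width of order $\sqrt\eta$. The lenses are disjoint, so their volume $\eta^{(n+2)/2}$ limits their number.

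\subsection{Sharpness}
The exponent cannot be improved, even by a different choice of transition sets.

\begin{thm}[Optimality of the Uniform Rate]\label{thm:sharp}
For every $n\ge1$ and $s\ge1$ there are a cube $X\subset\R^n$ and a constant $c>0$ with the following property. Let $m\ge2$ be an integer, $h:=1/(2m^{n+2})$, and $\delta:=\sqrt n\,h$. There is a system with two continuous modes, with $\widehat p$ the point mass at $0$, and with a target made of cells of the uniform grid of side $h$, such that:
\begin{enumerate}[(a)]
\item the grid carries a $\delta$-abstraction at every radius;
\item for all $\eps$ in a subset of $[1,2]$ of measure $1/2$, every abstraction on the grid that is consistent at radius $\eps$ satisfies
\[
\|V^\infty_\eps-\lp^\infty\circ J\|_\infty\ge c\,\delta^{2/(n+2)} .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:sharp}. This is a worst-case statement over the class covered by Theorem~\ref{thm:main}(iii). The system depends on $m$, and so do its Lipschitz constants. We do not determine the best exponent under a common Lipschitz bound.

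\subsection{A Two-Sided Certificate}\label{sec:cert}
By Lemma~\ref{lem:step}(c), extra radius acts as a discount. This gives a stopping rule for the infinite horizon.

\begin{cor}\label{cor:cert}
Let $\eps_0>0$, $0<\delta<1$, $\eps\ge\eps_0+2\delta$, and
\[
k:=\Big\lceil\frac{D^s\log(1/\delta)}{s\,\eps_0^{s-1}\delta}\Big\rceil .
\]
Run $k$ steps of \eqref{eq:rdp} on $\delta$-abstractions at radii $\eps$ and $\eps-2\delta$. Put $\underline V:=\lp^k_\eps\circ J$ and $\overline V:=\lp^k_{\eps-2\delta}\circ J+\delta$. Then the $k$-step strategy at radius $\eps$ guarantees $\underline V$, and
\[
\underline V\le V^\infty_\eps\le\overline V,\qquad
\overline V-\underline V\le g^\infty_{\eps-2\delta,4\delta}+2\delta .
\]
For each $x$ and $\eta\ge4\delta$, the gap at $x$ is at most $\eta$ for all such $\eps$ outside a set of measure at most $8\delta/\eta$.
\end{cor}

\begin{proof}
Let $r\ge\eps_0$ and $\beta:=\exp(-s\eps_0^{s-1}\delta/D^s)$. We claim that $V^\infty_{r+\delta}\le V^j_r+\beta^j$ for all $j$. This is clear for $j=0$, and it is clear outside $S$. If it holds for $j$, then on $S$ Proposition~\ref{prop:dp} and Lemma~\ref{lem:step}(c) give
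\[
V^\infty_{r+\delta}\le\beta\max_uR_r[V^\infty_{r+\delta}]\circ f_u\le\beta\,(V^{j+1}_r+\beta^j).
\]
This proves the claim. Since $\beta^k\le\delta$, the claim and \eqref{eq:chain} yield
\begin{align*}
V^\infty_{\eps+2\delta}-\delta\le V^k_{\eps+\delta}&\le\underline V\le V^\infty_\eps,\\
V^\infty_\eps\le V^k_{\eps-\delta}+\delta&\le\overline V\le V^\infty_{\eps-2\delta}+\delta .
\end{align*}
The last assertion follows from Theorem~\ref{thm:main}(ii) and Markov's inequality.
\end{proof}

For a fixed system with Lipschitz modes and an empirical nominal distribution, $O(\delta^{-n})$ cells suffice. Once the costs $c_{q,u}$ are available, the certificate takes $O(\delta^{-n-1}\log(1/\delta))$ linear programs, each with $O(\delta^{-n})$ variables. The next result shows that no method avoids exceptional radii altogether.

\begin{prop}[Prescribed Radius]\label{prop:undec}
Fix $s\ge1$ and $\eps=1$, and let $\widehat p$ be the point mass at $0$. Consider instances with rational data in which the modes are affine, $X$ is a cube, $S$ is a polytope, and the dimension is part of the input. No algorithm distinguishes the instances with $V^\infty_1(x_0)=0$ from those with $V^\infty_1(x_0)\ge0.99$.
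\end{prop}

The proof is in Appendix~\ref{app:undec}.

\section{Examples}\label{sec:ex}
Both examples are scalar, have one mode, and use the cells $(ih,(i+1)h]$.

\subsection{The Interval Layer Can Prevent Convergence}\label{sec:imdp}
Failure of convergence for interval MDPs was identified in \cite{GL26}. The following instance shows that it affects $\Gamma^{\rm G}$, even with the tightest intervals. Recall that $\Gamma^{\rm G}_{q,u}$ contains every distribution whose mass on each cell lies between the smallest and largest nominal probability of that cell over $x\in q$.

Let $M\ge2$ and $f(x)=Mx$, and let $\widehat p$ be uniform on $\{0,\dots,M-1\}$. Take $X=(-1,M]$, $\Xt=(1/2,M]$, and $h=1/(2m)$ with an integer $m>M$. For $q=(-h,0]$, the image $f(q)$ is a union of $M$ cells of $S$. Each of them has nominal probability $1/M$ from some $x\in q$. Every cell has nominal probability zero from some $x\in q$, since it meets at most one of the sets $f(q)+j$ and does not contain it.

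Hence $\Gamma^{\rm G}$ contains the uniform distribution on those $M$ cells, and it gives $\lp^1(q)=0$ on all these grids. Markov's inequality, however, gives
\[
V^1_\eps(0)\ge1-1/M-(2\eps)^s .
\]
By Theorem~\ref{thm:main}(i), the bound from $\Gamma^\sharp$ is within $sMh/\eps$ of $V^1_\eps(0)$.

\subsection{A Jump in the Radius}\label{sec:jump}
Let $\widehat p$ be the point mass at $0$ and $f(x)=x+1$. Take $X=(-H,H]$ with an integer $H\ge3$, $S=(-1,0]$, and $h=1/m$. With exact images, the resolution is $\delta=h$.

Let $\eps<1$. While the state is in $S$, the state clipped to $[-1,1]$ has drift at least $1-\eps$, so $\tau<\infty$ almost surely. Define $\Psi(z)$ to be $1-z$ on $S$, $0$ on $\Xt$, and $H-1$ outside $X$. For $x\in S$ and all $z$,
\[
\Psi(z)\le\Psi(x)+|z-f(x)|-1 .
\]
Thus $\Psi(\bx_{k\wedge\tau})$ is a bounded supermartingale, and $V^\infty_\eps(0)\ge1-1/(H-1)$. At $\eps=1$, the constant noise $-1$ gives $V^\infty_1(0)=0$.

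For $1-h<\eps<1$, the noise $-\eps$ takes $\eps-1\in J(0)$ to $0$. Every consistent abstraction can therefore stay in $J(0)$ forever, and $\lp^\infty(J(0))=0$. The error at $0$ is at least $1-1/(H-1)$ on an interval of radii of length $\delta$. Letting $H\to\infty$ shows that the integral bound in Theorem~\ref{thm:main}(ii) is optimal, including its constant.

\section{Conclusion}
Under Assumption~\ref{ass}, a small change to the transition sets of \cite{G} makes the certified probability converge to the optimum against time-varying distributions, uniformly in the horizon. Integrated over radii bounded away from zero, the worst-case error has order $\delta$ at a given state and $\delta^{2/(n+2)}$ in the supremum norm. We leave open the uniform rate under a common Lipschitz bound, the case of support constraints, and optimality against a single fixed distribution.

\appendix

\section{Proof of Proposition~\ref{prop:dp}}\label{app:dp}
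By Lemma~\ref{lem:step}(b), $T_\eps$ maps $\mathcal V$ into itself. It is monotone and nonexpansive in $\|\cdot\|_\infty$. Hence $W^k:=T^k_\eps[\one_{\Xt}]$ increases to a limit $W^\infty$. The functions $\max_uR_\eps[W^k]\circ f_u$ increase with $k$ and are equicontinuous on the compact closure of $S$, so they converge uniformly there. Therefore $W^k\to W^\infty$ uniformly and $T_\eps[W^\infty]=W^\infty$. It remains to prove $V^K_\eps=W^K$ for all $K\le\infty$.

For finite $K$, choose at time $k$ the first mode that maximizes $R_\eps[W^{K-k-1}](f_u(\bx_k))$. This strategy is Borel. Under every adversary it makes $W^{K-k}(\bx_{k\wedge\tau})$, $k\le K$, a submartingale whose last term is the indicator of success. Thus $V^K_\eps\ge W^K$. It follows that $V^\infty_\eps\ge W^\infty$ as well.

For the converse we need nearly optimal Borel adversaries. Fix $W\in\mathcal V$ and $0<r\le\eps/2$. Partition $\R^n$ into countably many Borel sets of diameter at most $r$, and pick a point $y_i$ in each. Choose a perturbation $(\bzeta_i,\bz_i)$ at $y_i$ of cost at most $(\eps-r)^s$ with $\E W(\bz_i)\le R_{\eps-r}[W](y_i)+r$. For $y$ in the $i$-th set, let $p_y$ be the law of $\bz_i-y$. This is a Borel kernel with values in $\mathcal P_\eps$, and Lemma~\ref{lem:step}(b) gives
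\[
\int W(y+v)\,dp_y(v)\le R_\eps[W](y)+(1+3s/\eps)\,r .
\]

Given $\eta>0$, use this kernel at time $k$ with $y=f_{u_k}(\bx_k)$ and $W=W^{K-k-1}$, taking $r$ so small that the last term is at most $2^{-k-1}\eta$. Here $\infty-k=\infty$. For every strategy and every finite $k\le K$,
\[
\Preach(k\mid x,\sigma,\xi)\le\E\,W^{K-k}(\bx_{k\wedge\tau})\le W^K(x)+\eta .
\]
Taking $k=K$, or $k\to\infty$, and then $\eta\to0$ gives $V^K_\eps\le W^K$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of \eqref{eq:chain}}
Proposition~\ref{prop:tight} gives $\lp^{k+1}\circ J\ge T_{\eps+\delta}[\lp^k\circ J]$. By induction and Proposition~\ref{prop:dp}, $\lp^K\circ J\ge V^K_{\eps+\delta}$ for finite $K$, and then for $K=\infty$ by taking limits. This is the first inequality.

The other two use only consistency. By consistency, for $k<\tau$ the conditional law of $J(\bx_{k+1})$ given the past lies in $\Gamma_{J(\bx_k),u_k}$. For finite $K$, let $\sigma^*$ choose at time $k$ a maximizer in the equation \eqref{eq:rdp} for $\lp^{K-k}$. Then $\lp^{K-k}(J(\bx_{k\wedge\tau}))$ is a submartingale and $\up^{K-k}(J(\bx_{k\wedge\tau}))$ is a supermartingale. Both end at the indicator of success, which proves the two inequalities.

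For $K=\infty$ we use Blackwell's vanishing discount argument \cite{Bl}, as in \cite{G}. Multiply the right side of \eqref{eq:rdp} by $\beta\in(0,1)$. The resulting contraction has a fixed point $p_\beta$ with values in $[0,1]$, and induction gives $p_\beta\ge\beta^k\lp^k$ for all $k$. Let $\sigma_\beta$ be a stationary strategy attaining the maxima for $p_\beta$. Under $\sigma_\beta$, the process $\beta^{k\wedge\tau}p_\beta(J(\bx_{k\wedge\tau}))$ is a bounded submartingale whose limit is at most the indicator of success. Hence
\[
\Preach(\infty\mid x,\sigma_\beta,\xi)\ge\beta^k\lp^k(J(x))\qquad\text{for all }k,\ x,\ \xi .
\]
There are finitely many stationary strategies, so one of them, $\sigma^*$, equals $\sigma_\beta$ along a sequence $\beta\uparrow1$. Letting first $\beta\uparrow1$ and then $k\to\infty$ gives the second inequality. The third is the limit of the finite-horizon supermartingale bounds for $\sigma^*$. \qed

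\subsection{Proof of (i) and (ii)}
Put $\Delta_k:=\|g^k_{\eps,\delta}\|_\infty$. Lemma~\ref{lem:step}(b) and nonexpansiveness give
\begin{equation}\label{eq:inc}
\Delta_0=0,\qquad\Delta_{k+1}\le\Delta_k+s\delta/\eps .
\end{equation}
This proves the finite-horizon bound. Given $\eta>0$, Proposition~\ref{prop:dp} provides $k$ with $\|V^\infty_\eps-V^k_\eps\|_\infty\le\eta$. For $K\le k$ we have $\Delta_K\le sk\delta/\eps$. For $k<K\le\infty$,
\[
g^K_{\eps,\delta}\le V^\infty_\eps-V^k_{\eps+\delta}\le\eta+sk\delta/\eps .
\]
Letting $\delta\to0$ and then $\eta\to0$ proves (i). In particular, $\eps\mapsto\|g^K_{\eps,\delta}\|_\infty$ is right-continuous, hence measurable.

For $\eps\ge D$ the ejection is feasible, so $V^K_\eps=\one_{\Xt}$ and $g^K_{\eps,\delta}=0$. Therefore
\[
\int_0^\infty g^K_{\eps,\delta}(x)\,d\eps=\int_0^\delta V^K_\eps(x)\,d\eps-\int_D^{D+\delta}V^K_\eps(x)\,d\eps\le\delta .
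\]
The monotone function $\eps\mapsto V^K_\eps(x)$ has a finite derivative almost everywhere, which completes (ii). \qed

\subsection{Two Lemmas}
For (iii) we may assume $\eps_0<D$. Put
\[
\kappa:=\tfrac1{16}(\eps_0/D)^s .
\]
Let $B\ge1$, and let $W\ge W'$ belong to $\mathcal V$. We say that $(W,W')$ has a \emph{cut of depth $d$} if there are $z\in X$ and $o\in\R^n$ with $\|z-o\|\le1$ such that
\begin{equation}\label{eq:cut}
W(z')+B\|z'-o\|^2\ge W'(z)+B\|z-o\|^2+d\qquad\text{for all }z'\in X .
\end{equation}
The first lemma produces cuts. For $s<2$ the transport cost is not twice differentiable at zero, so the proof must find a cut where mass travels a long distance.

\begin{lemma}[Existence of a Cut]\label{lem:cut}
There is $B\ge1$, depending only on $s,D,\eps_0$, with the following property. Let $\eps\in[\eps_0,D)$, let $W\ge W'$ belong to $\mathcal V$, and put $\Delta:=\|W-W'\|_\infty$. If for some $y$
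\[
R_\eps[W](y)-R_\eps[W'](y)>(1-2\kappa)\Delta ,
\]
then $(W,W')$ has a cut of depth $\Delta/2$.
\end{lemma}

\begin{proof}
The hypothesis implies $\Delta>0$ and $R_\eps[W](y)>0$.

\emph{Step 1: a multiplier for $W$.} This step is the standard duality argument \cite{BM,GK}. For $t\ge0$, let $\Phi(t)$ be the infimum of $\E W(\bz)$ over perturbations at $y$ of cost at most $t$. The function $\Phi$ takes values in $[0,1]$ and is convex by mixing. Also $\Phi(\eps^s)>0=\Phi(D^s)$. It therefore has a subgradient $-\lambda$ at $\eps^s$ with $0<\lambda\le\eps^{-s}$. Every perturbation of finite cost satisfies
\[
\E\big[W(\bz)+\lambda\|\bz-\bzeta\|^s\big]\ge R_\eps[W](y)+\lambda\eps^s .
\]
Let $W^\lambda(\zeta):=\inf_{z'}\{W(z')+\lambda\|z'-\zeta\|^s\}$. The infimum is unchanged if $(z',W(z'))$ is restricted to a countable dense subset of the graph of $W$. Hence $W^\lambda$ is Borel and has Borel near-minimizers. These stay at bounded distance from $\zeta$, because $\lambda>0$ and $W^\lambda\le1$. Using them as perturbations gives
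\begin{equation}\label{eq:dual}
\E W^\lambda(\bzeta)\ge R_\eps[W](y)+\lambda\eps^s .
\end{equation}

\emph{Step 2: a perturbation for $W'$ that spends its whole budget.} Choose a perturbation at $y$ of cost at most $\eps^s$ with
\begin{equation}\label{eq:near}
\E W'(\bz)<R_\eps[W](y)-(1-2\kappa)\Delta .
\end{equation}
Wherever $\|\bz-\bzeta\|>D$, replace $\bz$ by $\bzeta^\dagger$. This does not increase the cost. The ejection costs more than $\eps^s$, since $R_\eps[W](y)>0$. Mixing with the ejection, we can therefore make the cost exactly $\eps^s$. Neither operation increases $\E W'(\bz)$, so \eqref{eq:near} still holds, and now $\|\bz-\bzeta\|\le D$. From
\[
\eps^s\le(\eps/2)^s+D^s\,P[\|\bz-\bzeta\|\ge\eps/2]
\]
we obtain $P[\|\bz-\bzeta\|\ge\eps/2]\ge8\kappa$.

\emph{Step 3: one long move with a large gain.} Put
\[
\mathbf G:=W^\lambda(\bzeta)-W'(\bz)-\lambda\|\bz-\bzeta\|^s .
\]
Then $\mathbf G\le W(\bz)-W'(\bz)\le\Delta$. By \eqref{eq:dual} and \eqref{eq:near}, $\E\mathbf G>(1-2\kappa)\Delta$. Markov's inequality for $\Delta-\mathbf G$ gives $P[\mathbf G<\Delta/2]\le4\kappa$. Hence some realization $(\zeta,z)$ has both $\eps_0/2\le\|z-\zeta\|\le D$ and $G\ge\Delta/2$. In particular $W(z)>0$, so $z\in X$. With $\varphi(z'):=\lambda\|z'-\zeta\|^s$, the definition of $W^\lambda$ gives
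\begin{equation}\label{eq:raw}
W(z')+\varphi(z')-\varphi(z)\ge W'(z)+\Delta/2\qquad\text{for all }z' .
\end{equation}

\emph{Step 4: comparison with a paraboloid.} If $\|z'-z\|\le\eps_0/4$, then $\eps_0/4\le\|z'-\zeta\|\le2D$. On this ball, the gradient and Hessian of $\varphi$ are bounded in terms of $s,D,\eps_0$. On all of $X$ we have $0\le\varphi\le(2D/\eps_0)^s$. Put $b:=\nabla\varphi(z)$. Using Taylor's formula inside the ball and the last bound outside it, we find $B=B(s,D,\eps_0)\ge1$ with $\|b\|\le2B$ and
\[
\varphi(z')-\varphi(z)\le b\cdot(z'-z)+B\|z'-z\|^2\qquad\text{for all }z'\in X .
\]
For $o:=z-b/(2B)$, the right side equals $B\|z'-o\|^2-B\|z-o\|^2$. Thus \eqref{eq:raw} implies \eqref{eq:cut} with $d=\Delta/2$.
\end{proof}

From now on $B$ is the constant of Lemma~\ref{lem:cut}.

\begin{lemma}[Counting Cuts]\label{lem:pack}
Let $W_1\ge W_1'\ge W_2\ge\dots\ge W_N\ge W_N'$ belong to $\mathcal V$. Suppose that each pair $(W_i,W_i')$ has a cut of depth $d\in(0,1]$. Then $N\le C_1d^{-(n+2)/2}$, where $C_1$ depends only on $n,B,D$.
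\end{lemma}

\begin{proof}
Let $z_i,o_i$ witness the $i$-th cut, and put $a_i:=W_i'(z_i)+B\|z_i-o_i\|^2+d$. Define the lens
\[
L_i:=\big\{(x,t)\in\R^{n+1}:\ W_i'(z_i)+2B\|x-z_i\|^2<t<a_i-2B\|x-o_i\|^2\big\}.
\]
By the parallelogram identity, its height above $x$ is the positive part of
\[
d-4B\|x-(z_i+o_i)/2\|^2 .
\]
Its volume is therefore $c_nB^{-n/2}d^{(n+2)/2}$, where $c_n>0$ depends only on $n$. Every point of $L_i$ satisfies $\dist(x,X)\le1$ and $0<t<B+2$. So all lenses lie in a set whose volume is bounded in terms of $n,B,D$.

It remains to show that they are disjoint. Suppose $(x,t)\in L_j\cap L_i$ with $j<i$. Combine the lower bound on $t$ from $L_j$, the upper bound from $L_i$, and \eqref{eq:cut} for the $i$-th pair at $z'=z_j$. This gives
\begin{align*}
W_j'(z_j)+B\|z_j-o_i\|^2&\le W_j'(z_j)+2B\|x-z_j\|^2+2B\|x-o_i\|^2\\
&<a_i\le W_i(z_j)+B\|z_j-o_i\|^2 ,
\end{align*}
which contradicts $W_i\le W_j'$.
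\end{proof}

\subsection{Proof of (iii)}
We may assume $\eta<1$. Call a radius $\eps\ge\eps_0$ \emph{bad} if $\|g^K_{\eps,\delta}\|_\infty>\eta$. All bad radii are less than $D$. If $s\delta/\eps_0>\kappa\eta/2$, their measure is at most $D\le2sD\delta/(\kappa\eps_0\eta)$, which implies \eqref{eq:tail}. We therefore assume
\begin{equation}\label{eq:small}
s\delta/\eps_0\le\kappa\eta/2 .
\end{equation}

First let $K$ be finite, and let $\eps$ be bad. Write $\Delta_k=\|g^k_{\eps,\delta}\|_\infty$ as before. Since $\Delta_0=0<\Delta_K$, there is a largest $k<K$ with
\[
\Delta_{k+1}>(1-\kappa)\Delta_k .
\]
Call it the \emph{index} of $\eps$. Every later step multiplies the difference by at most $1-\kappa$, so
\[
1\ge\Delta_{k+1}>\eta_k:=(1-\kappa)^{-(K-1-k)}\eta .
\]
By \eqref{eq:inc} and \eqref{eq:small}, $\Delta_k>\eta_k/2$, and hence $s\delta/\eps\le\kappa\Delta_k$.

Choose $x$ with $g^{k+1}_{\eps,\delta}(x)>(1-\kappa)\Delta_k$. Necessarily $x\in S$. Let $u$ attain the maximum in $T_\eps[V^k_\eps](x)$, and put $y:=f_u(x)$. By Lemma~\ref{lem:step}(b),
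\begin{align*}
R_\eps[V^k_\eps](y)-R_\eps[V^k_{\eps+\delta}](y)
&\ge V^{k+1}_\eps(x)-R_{\eps+\delta}[V^k_{\eps+\delta}](y)-s\delta/\eps\\
&\ge g^{k+1}_{\eps,\delta}(x)-\kappa\Delta_k>(1-2\kappa)\Delta_k .
\end{align*}
Lemma~\ref{lem:cut} shows that $(V^k_\eps,V^k_{\eps+\delta})$ has a cut of depth $\Delta_k/2$, and hence one of depth $\eta_k/4$.

Fix $a\in[\eps_0,\eps_0+\delta)$, and consider the bad radii in the progression $a+\delta\mathbb N_0$. Those with a common index $k$, taken in increasing order, give a chain as in Lemma~\ref{lem:pack}, because $V^k_\eps$ is nonincreasing in $\eps$. The number of bad radii in the progression is thus at most
\[
\sum_{k=0}^{K-1}C_1(\eta_k/4)^{-(n+2)/2}\le C_2\,\eta^{-(n+2)/2},\qquad C_2:=2^{n+2}C_1/\kappa .
\]
The same count holds for $K=\infty$. Indeed, the progression contains finitely many bad radii, and by Proposition~\ref{prop:dp} they are all bad for a common finite horizon. Integrating the count over $a$ proves \eqref{eq:tail}.

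Finally, for any $\eta_*>0$, the layer-cake formula gives
\[
\int_{\eps_0}^\infty\|g^K_{\eps,\delta}\|_\infty\,d\eps
\le D\eta_*+C\delta\int_{\eta_*}^\infty\eta^{-(n+2)/2}\,d\eta
=D\eta_*+\frac{2C}{n}\,\delta\,\eta_*^{-n/2}.
\]
Taking $\eta_*=\delta^{2/(n+2)}$ and enlarging $C$ proves \eqref{eq:mean}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
The set $S$ will consist of $N:=m^{n+2}$ cells. In the $i$-th cell, mode~1 pushes the state by $\eps_i$, and mode~2 ends the task at a prescribed risk. For radii just below $\eps_i$ the push is still useful, but the abstraction treats it as a self-loop.

\emph{Step 1: the system.} Put $H_0:=31\cdot2^s$, fix an integer $H\ge H_0+4$, and let $X:=(-H,H]^n$. List the elements of $[1:m^2]\times[1:m]\times[1:m]^{n-1}$ in lexicographic order as $(k_i,l_i,\nu_i)$, $i\in[1:N]$. For $n=1$, the tuple $\nu_i$ is empty. Define
\begin{gather*}
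r_i:=\frac{l_i}{m}+\frac{k_i}{m^3},\qquad z_i:=(r_i,\nu_i/m),\qquad q_i:=z_i+(-h,0]^n,\\
\eps_i:=1+\frac iN,\qquad b_i:=30+\frac{k_i}{m^2}-r_i-r_i^2,\qquad d_i:=(H_0/b_i)^{1/s}.
\end{gather*}
Then $b_i\in[24,31]$ and $d_i\in[2,3]$. The $q_i$ are grid cells contained in $(0,2]^n$. Distinct points $z_i$ differ by at least $m^{-3}\ge2h$ in some coordinate, so the cells have disjoint closures.

Let $S:=\bigcup_iq_i$ and $\Xt:=X\setminus S$. On the closure of $q_i$, set
\[
f_1(x):=x+\eps_ie_1,\qquad f_2(x):=(d_i-H)e_1 .
\]
Extend both maps continuously to $\R^n$ by Tietze's theorem. With exact images and $\rho=0$, the resolution is $\sqrt n\,h$, which proves (a).

The intervals $(\eps_i-h,\eps_i)$ are disjoint subsets of $[1,2]$ of total length $1/2$. Fix $i$ and a radius $\eps$ in the $i$-th interval.

\emph{Step 2: an upper bound for the abstraction.} The point $z_i-(\eps_i-\eps)e_1$ lies in $q_i$. Mode~1 and the constant noise $-\eps e_1$ take it to $z_i$. Hence every consistent $\Gamma_{q_i,1}$ contains the point mass at $q_i$.

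Under mode~2, let the noise be $-d_ie_1$ with probability $\eps^s/d_i^s=\eps^sb_i/H_0$, and zero otherwise. This distribution belongs to $\mathcal P_\eps$, and it leaves $X$ with that probability. Induction in \eqref{eq:rdp} now gives
\begin{equation}\label{eq:absup}
\lp^\infty(q_i)\le1-\eps^sb_i/H_0 .
\end{equation}

\emph{Step 3: a strategy for the system.} Start at $z_i$ and fix any adversary in $\Xi_\eps$. Use mode~1 until the first time $\theta$ at which the state leaves $\bigcup_{j\ge i}q_j$, and use mode~2 afterwards. The conditional mean of $\|\bv_k\|$ is at most $\eps$. Before time $\theta$, the first coordinate clipped to $[0,4]$ therefore has drift at least $\eps_i-\eps>0$. Thus $\theta<\infty$ almost surely.

Define $\ell$ to be $0$ on $\Xt$, $H_0$ outside $X$, and $b_j$ on $q_j$ for $j<i$. The open ball of radius $d_j$ around $(d_j-H)e_1$ lies in $\Xt$. By Markov's inequality, mode~2 takes $q_j$ into the target in one step, except with probability at most $\eps^sb_j/H_0$. Since $\eps\ge1$, it follows that
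\begin{equation}\label{eq:fail}
1-\Preach\le\eps^s\,\E\,\ell(\bx_\theta)/H_0 .
\end{equation}

\emph{Step 4: a supermartingale.} Put
\[
\lambda:=1+2r_i\in[1,5],\qquad\Lambda(r):=b_i-\lambda(r-r_i),\qquad\alpha:=\frac1{36m^2}.
\]
Let $\Psi:=\ell$ outside $S$, and set
\[
\Psi(x):=\Lambda(x^{(1)})-\alpha\,\one[\nu_j=\nu_i]\qquad\text{for }x\in q_j,\ j\in[1:N].
\]

We first check that $\Psi\ge b_j$ on $q_j$ for $j<i$. On that cell $\Lambda(x^{(1)})\ge\Lambda(r_j)$, and direct expansion gives
\[
\Lambda(r_j)-b_j=\frac{k_i-k_j}{m^2}+(r_j-r_i)^2 .
\]
If $(k_j,l_j)\ne(k_i,l_i)$, then either $k_j<k_i$, or $k_j=k_i$ and $|r_j-r_i|\ge1/m$. In both cases the right side is at least $m^{-2}\ge\alpha$. If $(k_j,l_j)=(k_i,l_i)$, the right side is zero and $\nu_j\ne\nu_i$. The check is complete, and it shows that $\Psi(\bx_\theta)\ge\ell(\bx_\theta)$.

Next we claim that, for $x\in q_j$ with $j\ge i$, for $y:=f_1(x)$, and for every $z\in\R^n$,
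\begin{equation}\label{eq:drift}
\Psi(z)\le\Psi(x)+\lambda\big(\|z-y\|-\eps_j\big).
\end{equation}
We have $\Psi(x)-\lambda\eps_j\ge24-10-1-10>0$. This settles the case $z\in\Xt$. It also settles $z\notin X$, where $\|z-y\|\ge H-4\ge H_0$.

Now let $z\in q_{j'}$ and $a:=y^{(1)}-z^{(1)}$. Then $|a|\le4$ and
\[
\Lambda(z^{(1)})=\Lambda(x^{(1)})+\lambda(a-\eps_j).
\]
If $\nu_{j'}=\nu_j$, then \eqref{eq:drift} follows from $\|z-y\|\ge a$. Otherwise $z$ and $y$ differ by at least $1/m-h\ge1/(2m)$ in another coordinate, so
\[
\|z-y\|\ge\sqrt{a^2+1/(4m^2)}\ge a+\alpha .
\]
Since $\lambda\ge1$, the extra $\alpha$ covers any change of the indicator in $\Psi$. This proves \eqref{eq:drift}.

Because $\eps<\eps_j$ for $j\ge i$, \eqref{eq:drift} makes $\Psi(\bx_{k\wedge\theta})$ a bounded supermartingale. Hence $\E\,\ell(\bx_\theta)\le\Psi(z_i)=b_i-\alpha$. Combining this with \eqref{eq:absup} and \eqref{eq:fail}, we obtain
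\[
V^\infty_\eps(z_i)-\lp^\infty(q_i)\ge\frac{\alpha}{H_0}=\frac{(2\delta/\sqrt n)^{2/(n+2)}}{36H_0},
\]
which proves (b). \qed

\section{Proof of Proposition~\ref{prop:undec}}\label{app:undec}
We reduce from the emptiness problem for probabilistic automata, which is undecidable; see \cite{BC}. Its input consists of rational column-stochastic $d\times d$ matrices $A_1,\dots,A_m$, a rational probability vector $\pi$, a vector $\phi\in\{0,1\}^d$, and a rational $t$. The question is whether some word $u_1\cdots u_l$ is \emph{accepted}, meaning that $\phi^\top A_{u_l}\cdots A_{u_1}\pi>t$. We may assume $\phi^\top\pi\le t$. Reductions from this problem are a standard route to inapproximability in planning \cite{MHC}.

In $\R^{d+1}$, take $X=[-101,101]^{d+1}$, $x_0=(\pi,0)$, and
\[
S=\{(z,0):z\text{ is a probability vector and }\phi^\top z\le t\},\qquad\Xt=X\setminus S .
\]
The modes are $f_u(z,z')=(A_uz,1)$ for $u\in[1:m]$, together with a reset mode $f_0\equiv(\pi,1)$. If no word is accepted, the constant noise $-e_{d+1}$ keeps the state in $S$ under every strategy. Then $V^\infty_1(x_0)=0$.

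Suppose that some word is accepted. Repeat forever the round consisting of the reset followed by that word, and fix any adversary. For $x\in S$, the point $y=f_u(x)$ is at distance at least $1$ from $S$ and at least $100$ from $\R^n\setminus X$. Fix $r>0$, and call a step \emph{long} if it ends in $S$ at distance more than $1+r$ from $y$. For a step from $S$, let $a$, $b$, and $c$ be the conditional probabilities of entering the target, of leaving $X$, and of a long step. Then
\[
1\ge\E\|\bv\|\ge(1-a-b)+rc+100b,\qquad\text{so}\qquad 99b+rc\le a .
\]

A step that ends in $S$ and is not long ends within $\sqrt{2r+r^2}$ of $y-e_{d+1}$. The word is accepted with strict inequality. By continuity, we can therefore fix $r$ so small that every round starting in $S$ contains an exit from $S$ or a long step. Summing $rc\le a$ over the round shows that the probability of a long step before an exit is at most $1/r$ times the probability of an exit. Each round thus exits $S$ with conditional probability at least $r/(1+r)$, and $\tau<\infty$ almost surely.

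Summing $99b\le a$ over all steps before $\tau$ gives $99\,P[\bx_\tau\notin X]\le P[\bx_\tau\in\Xt]$. Hence $V^\infty_1(x_0)\ge0.99$. \qed

\end{document}
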